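# A Computational–Statistical Gap for Causal Logistic Bandits with Counterfactual Fairness, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

When factual features cover every direction, learning under a counterfactual fairness constraint in a causal logistic bandit costs order $T^{2/3}$ in the worst case. We ask whether an efficient learner can do better on the instances that allow it. Unless NP = RP, every polynomial-time learner has horizon-dependent instances on which its expected regret plus violation is $\Omega((T/\log T)^{2/3})$, although another learner keeps both below a constant. These instances have at most five decisions per context, a known fair decision, full overlap between groups, and a ball of parameters with a known intercept. Regret is the usual signed regret against the best fair decision. With weaker coverage, the exponent approaches 1.

Against the best fair mixture of decisions, the same gap appears when Slater's condition is promised only at the true parameter. If it holds at every parameter, and the context distribution is finite and known, we give a polynomial-time algorithm whose loss is within a polynomial factor of one plus the minimax loss.

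## 1. Introduction

Automated decisions about people are often learned while they are being made. Counterfactual fairness (Kusner et al., 2017) asks that the outcome depend little on a protected attribute. Chen et al. (2025) formulated this requirement for logistic bandits. They stated $\widetilde O(\sqrt T)$ bounds on regret and violation, at no computational cost beyond the unconstrained problem (their Theorem 1 and Remark 1). Huh et al. (2026) then showed that the loss can be linear without a coverage assumption, and that $T^{2/3}$ is the worst-case rate with one.

Those lower bounds concern instances on which every learner does badly. They leave open a natural repair of the original claim: an efficient algorithm that attains $\sqrt T$ whenever the instance permits it. In this paper we show that, unless NP = RP, no such algorithm exists.

### 1.1. Our Contributions

- Assuming NP ≠ RP, we show that efficient learners must lose $\Omega((T/\log T)^{2/3})$ on some instances with minimax loss at most 2 and a known safe decision (Theorem 1). The bound rises to $T^{1-\alpha}$, for any $\alpha>0$, as coverage weakens. Telling easy instances from hard ones is itself NP-hard (Corollary 1).
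- We prove the same gap for the stronger, mixture-based regret of Chen et al. (2025), when Slater's condition holds on only part of the parameter set (Theorem 2).
- For that regret, we show that the gap shrinks to a polynomial factor when Slater's condition holds on the whole parameter set (Theorem 3).

**Table 1.** Dependence on the horizon under good coverage. Notation is in Section 2. The lower bounds for efficient learners assume NP ≠ RP.

| Result | Regret | Feasibility | Minimax loss | Efficient learners |
|---|---|---|---|---|
| Huh et al. (2026) | $\mathcal R$ | a fair decision exists | $\widetilde\Theta(T^{2/3})$ in the worst case | $\widetilde O(T^{2/3})$ |
| Theorem 1 | $\mathcal R$ | known safe decision | $\le 2$ | $\widetilde\Omega(T^{2/3})$ |
| Theorem 2 | $\mathcal R$ or $\mathcal R_+$ | $\theta_*\in\Theta_\delta$ | $\le 1$ | $\widetilde\Omega(T^{2/3})$ |
| Theorem 3 | $\mathcal R_+$ | $\Theta_\delta=\Theta$ | any value $\mathcal M_+$ | $\widetilde O(J^7(\mathcal M_++1)/\delta)$ |

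### 1.2. Related Work

Two lines of work are closest to ours.

The first concerns fair causal bandits, introduced by Huang et al. (2022). Chen et al. (2026) give a computationally cheap algorithm under covariate diversity. Huh et al. (2026) prove the bound $\widetilde O((V_\star\min\{\log K,n\})^{1/3}T^{2/3}+\kappa n/\lambda)$ and match its leading term on worst-case families. Here $K$ counts decisions, $\lambda$ is the least eigenvalue of the pooled factual covariance, and $V_\star\le\kappa/(4\lambda)$. Our main profile has the same three roles as their two-point construction: a tempting decision, a fair one, and a costly informative one. This pattern comes from partial monitoring (Bartók et al., 2014; Kirschner et al., 2020). None of the fair-bandit papers above proves a computational lower bound.

The second concerns computational barriers to exploration. These are known for reinforcement learning (Kane et al., 2022), general bandit function classes (Brukhim et al., 2025), and robust bandits (Kosoy & Pathak, 2026). In our instances, all contexts and decisions are listed explicitly, the likelihood is concave, and planning means comparing five decisions. The reduction ends with the classical fact that selecting the satisfiable member of a pair of formulas suffices to solve SAT (Selman, 1979; Even et al., 1984). Our algorithm draws on regret balancing (Abbasi-Yadkori et al., 2020) and on change-of-measure arguments of the kind used by Foster et al. (2021).

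### 1.3. Preliminaries

Let $g(z)=1/(1+e^{-z})$ and $[z]_+=\max\{z,0\}$. We use Hoeffding's and Pinsker's inequalities and the divergence decomposition for bandits (Lattimore & Szepesvári, 2020). For Bernoulli laws, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most the KL divergence and is subadditive over products. For every event $E$,

$$P(E)\le 2Q(E)+2H^2(P,Q).\tag{1}$$

The symbol $c_0$ denotes a sufficiently small universal positive constant.

## 2. A Computational Framework for Constrained Causal Logistic Bandits

### 2.1. Logistic bandits with explicit contexts

A context $x=(a,w)$ consists of a binary attribute $a$ and a profile $w$, which collects the confounders and mediators. Write $x'=(1-a,w)$. In each round, a context is drawn independently with known probability $p_x>0$. The learner chooses $d\in\mathcal D_x$ and sees a Bernoulli reward with mean

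$$\mu_\theta(x,d)=g(f(x,d)^\top\theta),\qquad \theta=\theta_*\in\Theta.$$

An instance $I$ lists the probabilities, the factual and counterfactual features, a threshold $\tau$, and $\Theta$. Let $J$ be the number of context–decision pairs.

### 2.2. Regret and counterfactual fairness violations

Define

$$\Delta_\theta(x,d)=\mu_\theta(x,d)-\mu_\theta(x',d),\qquad c_\theta(x,d)=|\Delta_\theta(x,d)|-\tau.$$

A decision is *fair* if $c_\theta\le0$. Extend $\mu_\theta$ and $c_\theta$ linearly to mixtures of decisions. Let $\mu^*_\theta(x)$ be the best reward of a fair decision, and let $B_\theta(x)$ be the best reward of a mixture with $c_\theta\le0$. As in Chen et al. (2025),

$$\mathcal R=\sum_{t\le T}\big(\mu^*_\theta(x_t)-\mu_\theta(x_t,d_t)\big),\qquad \mathcal R_+=\sum_{t\le T}\big(B_\theta(x_t)-\mu_\theta(x_t,d_t)\big),\qquad \mathcal V=\sum_{t\le T}[c_\theta(x_t,d_t)]_+.$$

Thus $\mathcal R\le\mathcal R_+$. Huh et al. (2026) use the same $\mathcal R$ and $\mathcal V$.

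For $\delta\ge0$, let $\Theta_\delta$ be the set of $\theta\in\Theta$ for which every context has a decision with $c_\theta\le-\delta$. For $\delta>0$, this is exactly Slater's condition (Assumption 3 of Chen et al., 2025).

The *minimax loss* $\mathcal M$ is the infimum over learners of $\sup_\theta\max\{\mathbb E\mathcal R,\mathbb E\mathcal V\}$. Define $\mathcal M_+$ likewise with $\mathcal R_+$.

### 2.3. Model assumptions and definitions

**Assumption 1.** Features have norm at most 1. The set $\Theta\subset\mathbb R^n$ is a Euclidean ball, possibly with some coordinates known, and $\|\theta\|\le S$ on $\Theta$. All data are rational, except that $\Theta$ may be scaled by $\ln 3$.

**Definition 1.** A randomized learner is *efficient* if, given $I$ and $T$, it always runs in time polynomial in the size of $I$, in $S$, and in $T$.

Let $\kappa$ be the largest value of $1/\dot g$ over all attainable logits. Let $\Sigma=\mathbb E[f(x,d)f(x,d)^\top]$, with $d$ uniform on $\mathcal D_x$.

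**Definition 2.** An instance with horizon $T$ is *$(N,\gamma)$-regular* if:

- $\tau=1/4$, $S\le7$, $\kappa\le30$, $n\le N+2$ and $J\le10(N+2)$;
- every context has at most five decisions;
- the attribute is uniform and independent of the profile;
- $\lambda_{\min}(\Sigma)\ge c_0\min\{T^{-\gamma},1/N\}$;
- when $\gamma=0$, both groups are offered the same decisions.

## 3. Limits and Methods for Efficient Learning

Fix a rational $\gamma\in[0,1)$ and an integer $\beta\ge4/(1-\gamma)$, and set

$$\Phi_\gamma(T)=\frac{T^{(2+\gamma)/3}}{(\log T)^{2/3}}.$$

### 3.1. Hard instances

Let $F^-$ and $F^+$ be 3-CNF formulas in variables $y_1,\dots,y_k$. Let $N$ be $k$ plus their total number of clauses. Set $T=N^\beta$ and $\eta=T^{-2}$. Let $\sigma$ be the power of two in $(T^{-\gamma/2}/2,\,T^{-\gamma/2}]$, and let $\varepsilon$ be the smallest power of two with

$$\sigma^2\varepsilon^3T\ge2^{18}\lceil\log_2T\rceil.\tag{2}$$

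We take $N\ge64$ large enough that $\varepsilon\le1/(2N)$. This is possible because $\sigma^2T\ge N^4/4$. Then

$$G:=(\sigma\varepsilon)^{-2}/2000$$

satisfies $8\le G\le2^{-18}\varepsilon T$, and $G$ is within universal constant factors of $\Phi_\gamma(T)$.

**Parameters.** Let $\theta=(4\ln3)(1,s,u)$, where $s\in\mathbb R$, $u\in\mathbb R^k$ and $s^2+\|u\|^2\le1$. Put $h(z)=g(z\ln3)$. We specify a decision by a pair $(z_0,z_1)$ of affine functions of $(s,u)$. Its feature for group $a$ is the coefficient vector of $z_a$ divided by 4, so its mean reward for that group is $h(z_a)$.

**Clauses.** The literals $y_j$ and $\neg y_j$ become the *forms* $u_j-\eta$ and $-u_j-\eta$. Each clause of $F^-$ receives the extra form $s-\varepsilon$. Each clause of $F^+$ receives the extra form $-s-\varepsilon$. A clause *holds* at $\theta$ if one of its forms is nonnegative, and otherwise it *fails*.

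**Profiles.** The attribute is uniform and independent of the profile. With $p=(1/2-\varepsilon/32)/N$, the profiles are as follows.

| Profile | Probability | Decisions $(z_0,z_1)$ |
|---|---|---|
| main | $1/2$ | default $(0,1)$; risky $(\varepsilon/4,\,-1+s)$; probe $(-1+\sigma s,\,-1+\sigma s)$ |
| one per clause | $p$ | $(0,\,-1+\eta\psi)$ for each form $\psi$ of the clause; safe $(-\frac12,-\frac12)$ |
| allowance | $\varepsilon/32$ | as for a clause with the single form $-s$ |
| one per variable $j$ | $p$ | $(-2+u_j,\,-2+u_j)$; safe $(-\frac12,-\frac12)$ |

If $\sigma<1$, the risky decision is offered only to group 0. Call this instance $I(F^-,F^+)$.

**A variant.** Take $\omega\in\{-1,-\frac12\}$ and $\delta=h(\omega)-\frac14$. Thus $\delta=0$ or $\delta=\delta_0:=1/(1+\sqrt3)-1/4\approx0.116$. To obtain $I_\delta(F^-,F^+)$, delete the allowance profile, set $p=1/(2N)$, and give each clause profile only the decisions $(0,\omega+\eta\psi)$.

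### 3.2. Regret and constraint violations lower bounds

**Theorem 1.** *Suppose NP ≠ RP, and let $\mathcal A$ be an efficient learner. For infinitely many $N$ there is an $(N,\gamma)$-regular instance with $T=N^\beta$, having a known decision with $\Delta\equiv0$ in every context, such that:*

*(a) some learner has $\mathbb E\mathcal R\le1$ and $\mathbb E\mathcal V\le2$ for every $\theta\in\Theta$;*

*(b) $\mathcal A$ has $\mathbb E[\mathcal R+\mathcal V]\ge c_0\Phi_\gamma(T)$ for some $\theta\in\Theta$.*

**Corollary 1.** *Among regular instances with $T=N^\beta$ and such known decisions, it is NP-hard to distinguish $\mathcal M\le2$ from $\mathcal M\ge c_0\Phi_\gamma(T)$.*

**Remark 1.**

1. Since $\beta$ is arbitrary, taking $\gamma=0$ excludes every efficient guarantee of the form $(Jn)^C\,T^{2/3-\alpha}(1+\mathcal M)^C$ with $\alpha>0$.
2. The bound matches the upper bound of Huh et al. (2026) up to logarithms and a factor $N^{1/3}$. When $\gamma\beta\ge1$, it matches up to logarithms. Their worst-case rate is therefore necessary for efficient learners even among instances of constant minimax loss.
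3. Corollary 1 implies that no polynomial-time computable complexity measure characterizes the minimax loss unless P = NP.
4. The dimension is $k+2$. Under the randomized exponential time hypothesis, the same proof covers learners with running time $2^{o(n)}$ times a polynomial.

*Proof Sketch of Theorem 1.* A failing clause lets the learner beat the fair benchmark with negligible violation. We call this gain a *subsidy*.

If $F^+$ is unsatisfiable, a subsidy compensates for ignoring the risky decision whenever that decision is fair. Exploration is then unnecessary. If $F^-$ is unsatisfiable, some subsidy is always present, so exploration is affordable. Satisfying assignments have the opposite effects: one for $F^+$ forces exploration, and one for $F^-$ forbids it.

The assignment is stored in $u$ at a scale too small to observe. We can therefore simulate the learner without knowing the assignment, and the learner's behavior reveals which formula is satisfiable. Appendix B gives the full proof. ■

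### 3.3. Lower bounds without a known safe decision

The subsidy relies on negative regret. When feasibility is only promised, Slater's condition can encode the formulas instead.

**Theorem 2.** *Suppose NP ≠ RP. Let $\delta\in\{0,\delta_0\}$, and let $\mathcal A$ be an efficient learner. For infinitely many $N$ there is an $(N,\gamma)$-regular instance with $T=N^\beta$ and $\Theta_\delta\neq\emptyset$ such that:*

*(a) some learner has $\sum_t[B_\theta(x_t)-\mu_\theta(x_t,d_t)]_+\le1$ and $\mathcal V\le1$ surely, for every $\theta\in\Theta_\delta$;*

*(b) $\mathcal A$ has $\mathbb E[\mathcal R+\mathcal V]\ge c_0\Phi_\gamma(T)$ for some $\theta\in\Theta_\delta$.*

Part (b) also holds for $\mathcal R_+$, since $\mathcal R\le\mathcal R_+$. The learner in (a) uses the exact value of $\delta$. For $\delta=0$, it uses only the existence of a fair decision, which is needed to define regret at all.

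### 3.4. An online learning algorithm under uniform feasibility

Now suppose that $\Theta_\delta=\Theta$ for a known $\delta\in(0,1]$. For a pair $i=(x,d)$, define

$$\ell_\theta(i)=B_\theta(x)-\mu_\theta(i)+\tfrac2\delta[c_\theta(i)]_+.$$

The algorithm keeps an upper estimate $U_i$ of this loss. It explores a pair whenever the pair's count times $U_i$ fits within the projected cost of acting greedily.

**Algorithm 1.**

1. Set $L=\lceil\ln(3JT^2)\rceil$. For every pair, set the count $N_i=0$ and $U_i=3/\delta$.
2. Proceed in epochs of lengths $t=1,2,4,\dots$, stopping at round $T$.
3. At the start of an epoch, fix greedy decisions $d(x)\in\arg\min_dU_{x,d}$, a budget $\Gamma=t\sum_xp_xU_{x,d(x)}$, and quotas $q_x=\lfloor tp_x/(2JL)\rfloor$.
4. Call $i=(x,d)$ *open* if $N_i<q_x$ and $(N_i+1)U_i\le\Gamma$. In each round, play an open pair of the current context if one exists. Otherwise play $d(x)$.
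5. After each round, update the counts. Lower each $U_i$ to the value from Lemma 3 (Appendix D) if that value is smaller.

**Theorem 3.** *Under Assumption 1 and $\Theta_\delta=\Theta$, Algorithm 1 runs in time polynomial in the instance size, $S$, $T$ and $1/\delta$. For every $\theta_*\in\Theta$,*

$$\max\{\mathbb E\mathcal R_+,\mathbb E\mathcal V\}=O\big(\delta^{-1}J^7L^3(\mathcal M_++1)\big).$$

**Remark 2.** Taking $\Delta\equiv0$ and $\tau=\delta=1$ gives unconstrained logistic bandits, which therefore have no such gap in this input model. The hardness in Theorems 1 and 2 comes from the fairness constraint. We have not optimized the power of $J$.

## 4. Conclusion

Unless NP = RP, the $\sqrt T$ guarantee for counterfactually fair logistic bandits cannot be recovered efficiently by restricting attention to statistically easy instances. For the mixture benchmark, uniform feasibility restores efficient near-minimax learning.

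Our lower bounds are worst-case statements. They use a known intercept, and decisions whose constraint values lie within $O(T^{-2})$ of the relevant threshold. Two questions remain open: whether the gap survives random perturbation of the features, and whether the factor in Theorem 3 can depend on $n$ in place of $J$.

## Organization of the Appendix

- Appendix A records the properties of the hard instances.
- Appendix B proves Theorem 1 and Corollary 1.
- Appendix C proves Theorem 2.
- Appendix D proves Theorem 3.

## A. Properties of the Hard Instances

We have $h(-1)=\frac14$, $h(0)=\frac12$ and $h(1)=\frac34$. Also, $h'\le\frac13$ everywhere and $h'\ge\frac16$ on $[-\frac98,\frac98]$. Hence

$$b:=h(\varepsilon/4)-\tfrac12\in[\varepsilon/24,\varepsilon/12],\qquad \nu:=\tfrac12-h(-\tfrac12)\in[\tfrac18,\tfrac17].$$

**Main profile.** The default decision has $c=0$, and the probe has $c=-\frac14$.

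For group 1, the default earns $\frac34$ and every other decision earns at most $\frac12$. For group 0, the default earns $\frac12$, the probe earns at most $\frac12$, and the risky decision earns $\frac12+b$.

The risky decision has $c=b-(h(-1+s)-\frac14)$. Therefore

$$c\le0\ \text{ if } s\ge\varepsilon/2,\qquad c\ge b\ \text{ if } s\le0,\qquad c\ge b+\varepsilon/6\ \text{ if } s\le-\varepsilon.\tag{3}$$

**Clause and allowance profiles in $I$.** Every form satisfies $|\psi|\le2$. Its decision has $c=\frac14-h(-1+\eta\psi)$. This is at most $2\eta/3$, and it is nonpositive exactly when $\psi\ge0$.

For group 1, the safe decision has the highest reward. For group 0, every form's decision earns $\frac12$. The benchmark for group 0 is $\frac12$ if the clause holds and $\frac12-\nu$ if it fails.

**Variable profiles.** Both decisions are fair, and the safe one has the higher reward.

**Unsatisfiability.** Suppose $s<\varepsilon$ and all clauses of $F^-$ hold. Each then holds through a literal, so the signs of $u$ satisfy $F^-$. The same reasoning applies to $F^+$. Thus

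$$\text{some clause fails if }(F^-\text{ is unsatisfiable and }s<\varepsilon)\text{ or }(F^+\text{ is unsatisfiable and }s>-\varepsilon).\tag{4}$$

**Regularity.** We have $S=4\sqrt2\ln3<7$. All values $z_a$ lie in $[-3,1]$, so $\kappa\le28^2/27<30$.

For coverage, let $v=(v_0,v_s,v_1,\dots,v_k)$. The default for group 1, the probe, and the variable profiles show that $v^\top\Sigma v$ is at least a universal constant times

$$v_0^2+(\sigma v_s-v_0)^2+p\sum_j(v_j-2v_0)^2.$$

Since $pk\le\frac12$, this is at least a universal constant times $v_0^2+\sigma^2v_s^2+p\sum_jv_j^2$. Finally, $p\ge1/(4N)$ and $\sigma^2\ge T^{-\gamma}/4$. The remaining conditions of Definition 2 hold by construction, so both $I$ and $I_\delta$ are regular.

## B. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *If at least one of $F^-,F^+$ is unsatisfiable, then some learner on $I(F^-,F^+)$ has $\mathbb E\mathcal R\le1$ and $\mathbb E\mathcal V\le2$ for all $\theta\in\Theta$.*

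*Proof.* In clause and allowance profiles, play any form's decision for group 0 and the safe decision for group 1. In variable profiles, play the safe decision.

These rounds contribute violation at most $\eta T\le1$. Their regret is $-\nu$ on each visit of group 0 to a failing clause or failing allowance, and zero otherwise. So expected regret is lowered by at least

$$\nu pT/2\ge\frac{T}{64N}\ge\frac{\varepsilon T}{32}\quad\text{if a clause of }F^\pm\text{ fails},\qquad \frac{\nu\varepsilon T}{64}\ge\frac{\varepsilon T}{512}\quad\text{if }s>0.\tag{5}$$

It remains to specify play in the main profile.

*Case 1: $F^+$ is unsatisfiable.* Always play the default, which is fair. If $s\le0$, it is optimal by (3). If $s>0$, its expected regret is at most $bT/4\le\varepsilon T/48$, which (4) and (5) cancel.

*Case 2: $F^-$ is unsatisfiable.* Play the probe on the first $n_0=\lfloor\varepsilon T/512\rfloor$ visits. Call the test *positive* if the empirical mean exceeds the midpoint of $h(-1+\sigma\varepsilon/2)$ and $h(-1+\sigma\varepsilon)$. Afterwards, play the risky decision for group 0 if the test is positive. In all other cases play the default.

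The two reference means differ by at least $\sigma\varepsilon/12$. By Hoeffding's inequality and (2), each of the following errors has probability at most $\exp(-n_0\sigma^2\varepsilon^2/288)\le1/T$:

- a positive test when $s\le\varepsilon/2$;
- a negative test when $s\ge\varepsilon$.

By (3), the main profile therefore adds at most 1 to the expected violation.

If $s\ge\varepsilon$, its expected regret is at most $n_0+1$, and the allowance in (5) cancels $n_0$. If $s<\varepsilon$, its expected regret is at most $\varepsilon T/512+\varepsilon T/48<\varepsilon T/32$, which (4) and (5) cancel. ■

For the next lemma, let $Z$ count risky plays for group 0. Let $Q$ count all other non-default plays in the main profile, and set

$$X=Q/4+\varepsilon Z/6\in[0,T].$$

Write $\mathbb P_\pm$ and $\mathbb E_\pm$ for runs at $(s,u)=(\pm\varepsilon,0)$.

**Lemma 2.** *Suppose a learner has $\mathbb E[\mathcal R+\mathcal V]\le G/4$ at every parameter where all clauses of $F^-$ and $F^+$ hold. This may be on $I(F^-,F^+)$ or on $I_\delta(F^-,F^+)$. Then:*

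*(i) if $F^-$ is satisfiable, $\mathbb E_-X\le G/2$;*

*(ii) if $F^+$ is satisfiable, $\mathbb E_-X\ge G$.*

*Proof.* If $y\in\{\pm1\}^k$ satisfies $F^\pm$, let $\theta^\pm$ be the parameter with $(s,u)=(\pm\varepsilon,\eta y)$. All clauses of both formulas hold there.

Replacing $u=\eta y$ by $u=0$ changes each mean by at most $\eta/3$. By coupling, it changes the expectation of any $[0,T]$-valued statistic by at most $T^2\eta/3<1$.

At $\theta^\pm$, the clause and variable profiles together contribute regret at least $-1$. In $I$, their regret is nonnegative. In $I_\delta$, the rewards within a clause context differ by at most $4\eta/3$.

(i) At $\theta^-$, the allowance holds, so it contributes nonnegative regret. Each play counted by $Q$ has regret at least $\frac14$. By (3), each play counted by $Z$ has regret plus violation at least $\varepsilon/6$. Hence $G/4\ge\mathbb E_-X-2$, and $G\ge8$ gives the claim.

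(ii) At $\theta^+$, the risky decision is fair. Each main-profile visit of group 0 that avoids it costs at least $b$. The allowance, if present, lowers expected regret by at most $\varepsilon T/448$. Thus

$$b\,(T/4-\mathbb E_{\theta^+}Z)\le G/4+1+\varepsilon T/448.$$

Using $b\ge\varepsilon/24$ and $G/4+1\le2^{-18}\varepsilon T$, we get

$$T/4-\mathbb E_+Z\le1+0.054\,T\le T/8.$$

So $\mathbb E_+Z\ge T/8$. If $\mathbb E_-Z\ge T/16$, then $\mathbb E_-X\ge\varepsilon T/96\ge G$ and we are done.

Otherwise, the total variation distance between $\mathbb P_-$ and $\mathbb P_+$ is at least $1/16$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\ge1/128$.

Only two kinds of play have factual means that depend on $s$:

- Plays counted by $Q$. Their means differ between the two runs by at most $2\sigma\varepsilon/3$. Here we use that group 1 has the risky decision only when $\sigma=1$.
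- Plays of a form's decision by group 1. Their means differ by at most $2\eta\varepsilon/3$.

All these means lie in $[\frac15,\frac45]$. The divergence decomposition therefore yields

$$\tfrac1{128}\le3\sigma^2\varepsilon^2\,\mathbb E_-Q+3T\eta^2\varepsilon^2\le3\sigma^2\varepsilon^2(\mathbb E_-Q+1).$$

Hence $\mathbb E_-Q\ge(2000/384)G-1\ge4G$, and $\mathbb E_-X\ge G$. ■

**Proof of Theorem 1.** Consider the instances $I(F^-,F^+)$ in which exactly one formula is satisfiable. They satisfy (a) by Lemma 1. Suppose that $\mathcal A$ has $\sup_\theta\mathbb E[\mathcal R+\mathcal V]\le G/4$ on all of them with $N$ sufficiently large. We show that 3SAT is in RP.

Given a formula $F$, add unused variables until $N$ is large enough, and then fix the variables one at a time. At step $j$, let $F^\pm$ be $F$ together with unit clauses for the earlier choices and the unit clause $y_j=\pm1$.

Build $I(F^-,F^+)$ and simulate $\mathcal A$ at $(s,u)=(-\varepsilon,0)$, making each random draw with error at most $T^{-3}$. This requires no satisfying assignment. With $O(T^2\log k)$ runs, we estimate $\mathbb E_-X$ with error below $2\le G/4$, except with probability $1/(3k)$. Choose $y_j=+1$ exactly when the estimate exceeds $3G/4$.

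If exactly one branch is satisfiable, Lemma 2 shows that we select it. If both are satisfiable, either choice is correct. So if $F$ is satisfiable, we finish with a satisfying assignment with probability at least $2/3$. We accept only after checking the assignment.

Since $T$ is polynomial in the size of $F$, the procedure takes polynomial time. This contradicts NP ≠ RP. Thus, for infinitely many $N$, some such instance and some $\theta$ give $\mathbb E[\mathcal R+\mathcal V]>G/4\ge c_0\Phi_\gamma(T)$. ■

**Proof of Corollary 1.** Use $I(F,F)$. If $F$ is unsatisfiable, Lemma 1 gives $\mathcal M\le2$. If $F$ is satisfiable, the two conclusions of Lemma 2 contradict each other. Every learner then has $\sup_\theta\mathbb E[\mathcal R+\mathcal V]>G/4$, so $\mathcal M\ge G/8$. ■

## C. Proof of Theorem 2

Consider $I_\delta(F^-,F^+)$ with exactly one formula satisfiable.

A form's decision has $c=\frac14-h(\omega+\eta\psi)$, which is at most $-\delta$ exactly when $\psi\ge0$. The main and variable profiles each have a decision with $c=-\frac14$. So $\Theta_\delta$ is exactly the set where all clauses hold. It contains one of the points $\theta^\pm$ from Lemma 2.

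For (a), play arbitrarily in clause profiles. Each such round has regret at most $4\eta/3$ and violation at most $2\eta/3$, so both totals are at most 1. Play the safe decision in variable profiles, and the default for group 1 in the main profile. These choices are fair and have the highest reward.

For group 0 in the main profile there are two cases.

- If $F^-$ is unsatisfiable, (4) gives $s\ge\varepsilon$ throughout $\Theta_\delta$. The risky decision is then fair and has the highest reward, so play it.
- If $F^+$ is unsatisfiable, (4) gives $s\le-\varepsilon$ throughout $\Theta_\delta$. By (3), all three decisions satisfy $\mu-c\le\frac12$. Every feasible mixture therefore earns at most $\frac12$, so play the default.

For (b), repeat the proof of Theorem 1 with $I_\delta$ in place of $I$. The hypothesis of Lemma 2 involves only parameters in $\Theta_\delta$. The simulated parameter need not lie in $\Theta_\delta$, since an efficient learner halts in polynomial time on all feedback. ■

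## D. Proof of Theorem 3

### D.1. A nonnegative loss

Take any mixture $\pi$ in context $x$, and put $v=[c_\theta(\pi)]_+$. Mixing in a decision with $c_\theta\le-\delta$, with weight $v/(v+\delta)$, makes $\pi$ feasible. Hence

$$\mu_\theta(\pi)\le B_\theta(x)+[c_\theta(\pi)]_+/\delta.\tag{6}$$

It follows that

$$\max\{B_\theta(x)-\mu_\theta(i),\,[c_\theta(i)]_+\}\le\ell_\theta(i)\le3/\delta.$$

So it suffices to bound the expected sum of $\ell_{\theta_*}$. By the definition of $\mathcal M_+$, some learner $\mathcal A^*$ satisfies

$$\sup_\theta\mathbb E_\theta\sum_{t\le T}\ell_\theta(x_t,d_t)\le M:=\tfrac3\delta(\mathcal M_++1).\tag{7}$$

### D.2. Confidence sets

Let $\hat\mu_i$ be the empirical mean of pair $i$. Identifying a mean with its Bernoulli law, define

$$\mathcal C_r=\{\theta\in\Theta: H(\mu_\theta(i),\hat\mu_i)\le r\sqrt{L/N_i}\ \text{ whenever }N_i>0\}.$$

**Lemma 3.** *In polynomial time we can compute a number that, whenever $\theta_*\in\mathcal C_1$, lies between $\ell_{\theta_*}(i)$ and $\sup_{\theta\in\mathcal C_2}\ell_\theta(i)+1/T$.*

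*Proof.* Let $i=(x,d)$, and let $\xi$ be a small constant multiple of $\delta/T$. Enumerate all $d_1,d_2\in\mathcal D_x$. For the six factual and counterfactual logits of $d,d_1,d_2$, enumerate all cells of a grid of mesh $\xi$ on $[-S,S]^6$.

Both a cell and the set $\mathcal C_1$ restrict logits to intervals. For each cell, minimize over $\Theta$ the largest distance of a logit from its required interval. This function is convex and 1-Lipschitz, so projected subgradient descent reaches accuracy $\xi$ in polynomial time. Keep the resulting point if its value is at most $2\xi$.

Since $H$ is 1-Lipschitz in the logit and $2\xi\le\sqrt{L/N_j}$ for every played pair $j$, every kept point lies in $\mathcal C_2$.

An optimal mixture for $B_{\theta_*}(x)$ is supported on two decisions. For those decisions and the cell containing $\theta_*$, we keep a point $\theta$ whose six logits are within $O(\xi)$ of those of $\theta_*$. Applying (6) at $\theta$ to this mixture gives $B_\theta(x)\ge B_{\theta_*}(x)-O(\xi/\delta)$. Hence $\ell_\theta(i)\ge\ell_{\theta_*}(i)-1/(4T)$.

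Evaluate $\ell_\theta(i)$ at each kept point to accuracy $1/(4T)$. This is possible because, again by (6), perturbing the data of the linear program for $B_\theta(x)$ by $\xi$ changes its value by $O(\xi/\delta)$. Return the largest result plus $1/(2T)$. If no point is kept, return $3/\delta$. ■

Call a run *good* if:

- $\theta_*\in\mathcal C_1$ at all times;
- every context $x$ appears in every window of $\lceil L/p_x\rceil$ consecutive rounds.

Chernoff's bound and $H^2\le\mathrm{kl}$ show that the first condition fails with probability at most $2JTe^{-L}$. The second fails with probability at most $JTe^{-L}$. So a run is good with probability at least $1-1/T$.

### D.3. Bounding the budget

Set $\Lambda=144J^2L$, $\Lambda'=8J^2L\Lambda$ and $\Gamma_0=26J^2\Lambda'M$.

**Lemma 4.** *On a good run, $\Gamma\le2\Gamma_0$ in every epoch.*

*Proof.* The first budget is at most $M$. The estimates $U_i$ never increase, so the budget at most doubles between epochs. If $t<\Lambda'$, the next budget is at most $6\Lambda'/\delta\le\Gamma_0$. It remains to show that a complete epoch with $t\ge\Lambda'$ and $\Gamma>\Gamma_0$ is followed by a budget of at most $\Gamma_0$.

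*Step 1: at some time in the epoch, possibly its end, no pair is open.* An open pair stays open until its context $x$ arrives. That takes at most $2L/p_x$ rounds, and then an open pair of $x$ is played.

If some pair were always open, the epoch would split into such waits, with the last one unfinished. Charge each finished wait to the open play that ends it. Charge the last wait to an unused unit of quota. Each pair of context $x$ is charged at most $q_x$ times, so

$$t<\sum_{(x,d)}q_x\cdot2L/p_x\le t,$$

a contradiction.

Fix the counts $N_i$ and the set $\mathcal C=\mathcal C_2$ at such a time. Put $\bar\ell_i=\sup_{\mathcal C}\ell_\theta(i)$ and $m_i=\lfloor N_i/\Lambda\rfloor$. Then $U_i\le\bar\ell_i+1/T$ and $m_i+1\ge(N_i+1)/\Lambda$.

*Step 2: change of measure.* Consider a separate run of $\mathcal A^*$, with an independent sequence of rewards for each pair. Let $E$ be an event determined by the contexts, the learner's random seed, and the first $m_i$ rewards of each pair $i$.

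For $\theta\in\mathcal C$, the triangle inequality gives $H^2(\mu_\theta(i),\mu_{\theta_*}(i))\le9L/N_i$. By subadditivity and (1),

$$\mathbb P_{\theta_*}(E)\le2\,\mathbb P_\theta(E)+\tfrac{18JL}{\Lambda}=2\,\mathbb P_\theta(E)+\tfrac1{8J}.\tag{8}$$

*Step 3: $\mathcal A^*$ rarely exceeds these counts early.* Say that it *exits through $i$* if $i$ is the first pair chosen for the $(m_i+1)$-th time. Inequality (8) applies to this event. Let $t'=\lfloor t/\Lambda'\rfloor\ge t/(2\Lambda')$. Each pair is closed for one of two reasons.

If $(N_i+1)U_i>\Gamma$, then $(m_i+1)\bar\ell_i\ge(\Gamma-2)/\Lambda\ge16JM$. By (7) and $\ell\ge0$,

$$\mathbb P_\theta(\text{exit through }i)\,(m_i+1)\,\ell_\theta(i)\le M.$$

Let $\ell_\theta(i)$ approach $\bar\ell_i$ within $\mathcal C$ and apply (8). The exit probability under $\theta_*$ is at most $1/(4J)$.

If instead $N_i\ge q_x$, then $m_i+1\ge tp_x/(2JL\Lambda)$. Exiting through $i$ by round $t'$ requires that many arrivals of $x$. By Markov's inequality, this has probability at most $1/(4J)$.

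Summing over pairs, with probability at least $\frac12$ under $\theta_*$ there is no exit in the first $t'$ rounds.

*Step 4: every context has a cheap decision.* Fix $x$. Let $E_{r,d}$ be the event that there is no exit before round $r$ and that $\mathcal A^*$ would choose $d$ if shown $x$ in round $r$.

By Step 3, for some $d$ the average of $\mathbb P_{\theta_*}(E_{r,d})$ over $r\le t'$ is at least $1/(2J)$. By (8), the same average is at least $1/(6J)$ under every $\theta\in\mathcal C$.

The context in round $r$ is independent of $E_{r,d}$. So under each such $\theta$, the pair $(x,d)$ is played at least $t'p_x/(6J)$ times in expectation. Now (7) gives $p_x\bar\ell_{x,d}\le6JM/t'$.

Summing over contexts, the next budget is at most

$$2t\,(6J^2M/t'+1/T)\le24J^2\Lambda'M+2\le\Gamma_0.\qquad■$$

### D.4. The total loss

On a good run, an open play that is the $r$-th play of its pair costs at most $2\Gamma_0/r$. All open plays together therefore cost $O(JL\Gamma_0)$.

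For greedy plays, condition on the history at the start of an epoch. If $\ell_{\theta_*}\le U$ and $\Gamma\le2\Gamma_0$ at that time, as on every good run, their expected cost in the epoch is at most

$$t\sum_xp_x\,\ell_{\theta_*}(x,d(x))\le2\Gamma_0.$$

There are $O(L)$ epochs, and runs that are not good contribute at most $3/\delta$ in expectation. The total is $O(JL\Gamma_0)=O(J^7L^3M)$, which is the claimed bound. The running time follows from Lemma 3. ■
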